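\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\id}{I}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[On the low gain stabilizability of infinite systems]{On the low gain stabilizability of infinite systems of linear differential equations}
\author{Claude}
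\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a null-controllable system $\dot y=Ay+Bu$ with bounded operators in the real space $\ell^2$, and determine when it can be made globally exponentially stable by static state feedbacks with arbitrarily small Lipschitz constants. In finite dimensions this happens exactly when the spectrum of $A$ lies in the closed left half-plane. In $\ell^2$ we show that it happens if and only if two conditions hold. First, the real parts of the spectrum omit no positive number below their maximum. Second, if $A$ is onto, then it is invertible, and for every $\omega>0$ the indices of $A-ik\omega$, $k\ge1$, have a non-positive sum whenever they are all defined. In particular, for $B=\id$, the infinite Jordan block with $\lambda\in\RR$ on the diagonal can be stabilized in this way if and only if $\lambda\le-1$ or $\lambda=1$.
\end{abstract}

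\maketitle

\section{Statement of the problem}\label{sec:problem}
A basic question about a linear system with constrained controls is whether it can be stabilized by a feedback of arbitrarily small gain. For a controllable system in $\RR^n$ the answer is classical: this is possible if and only if no eigenvalue has positive real part, and then a linear feedback suffices (see for example \cite{Lin}). The related open loop problem, null-controllability with vanishing energy, was studied in Hilbert spaces in \cite{PZ}.

In infinite dimensions a small feedback can remove an exponential instability. For linear feedback this goes back to an example of Kakutani, and in complex Hilbert spaces the norm limits of stable operators are described by a theorem of Apostol and Morrel \cite{AM}. For nonlinear feedback a gap in the unstable spectrum is a classical obstruction \cite[Chapter VII]{DK}. Gallay, Texier and Zumbrun \cite{GTZ} asked what happens without a gap. Rodrigues and Sol\`a-Morales \cite{RS1, RS2} then constructed asymptotically stable $C^1$ systems with exponentially unstable linear parts. Their linear parts are particular operators based on Kakutani's example.

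Azamov, Ibragimov, Mamayusupov and Ruziboev \cite{AIMR} studied the infinite Jordan block $\lambda\id+E$ in $\ell^2$, where $(Ey)_n=y_{n+1}$. They proved that it is asymptotically stable exactly when $\lambda\le -1$, although its finite sections are stable for all $\lambda<0$. In the same range they steered every state to the origin by constrained controls. They asked for conditions of Kalman or Fattorini--Hautus type that would cover general bounded operators $A$ and $B$.

In this work we give such a test for low gain stabilization by Lipschitz feedback. It is necessary and sufficient for every null-controllable pair of bounded operators. Besides the spectral gap there is exactly one more obstruction. It involves the indices of $A-z$ along arithmetic progressions on the imaginary axis, and it forces equilibria or periodic orbits near the origin. When both obstructions are absent we construct a stabilizing feedback, also in cases where no small linear feedback works. We are not aware of an earlier necessary and sufficient condition for this problem.

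The results are stated below. Section \ref{sec:obstr} treats the two obstructions. The feedback is constructed in Sections \ref{sec:exp} and \ref{sec:stab}, and Section \ref{sec:disc} contains an example and open questions.

\medskip
Let $\ell^2$ be the real sequence space and $\mathcal U$ a real Hilbert space. Given bounded operators $A:\ell^2\to\ell^2$ and $B:\mathcal U\to\ell^2$, consider
\begin{equation}\label{eq:control}
\dot y=Ay+Bu,\qquad y(0)=y_0 .
\end{equation}
We say that \eqref{eq:control} is \textit{null-controllable} if every $y_0$ can be steered to $0$ in finite time by a square integrable control. This is equivalent to the Kalman condition $B\mathcal U+AB\mathcal U+\dots+A^nB\mathcal U=\ell^2$ for some $n$, see \cite{KR}. It holds in particular for $B=\id$, which is the case considered in \cite{AIMR}.

We say that a map between Hilbert spaces has \textit{gain at most $\eps$} if it vanishes at $0$ and is globally Lipschitz with constant at most $\eps$. A system is \textit{globally exponentially stable} if there are $C,\kappa>0$ such that all its solutions satisfy $\|y(t)\|\le Ce^{-\kappa t}\|y(0)\|$ for $t\ge0$.

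We say that \eqref{eq:control} is \textit{low gain stabilizable} if for every $\eps>0$ there is a feedback $u=k(y)$ of gain at most $\eps$ that makes it globally exponentially stable.

Spectral notions for a real operator refer to its complexification. We put $s(A)=\max\re\sigma(A)$. If the range of an operator $T$ has finite codimension, then it is closed, and we define
\[
\ind T=\dim\ker T-\operatorname{codim}\operatorname{ran}T\in\ZZ\cup\{+\infty\}.
\]
The two conditions are the following.
\begin{itemize}
\item[(G)] Every line $\re z=\mu$ with $0<\mu<s(A)$ meets $\sigma(A)$.
\item[(I)] Either $A$ is not onto, or $A$ is invertible and
\begin{equation}\label{eq:index}
\sum_{k\ge1}\ind(A-ik\omega)\le0
\end{equation}
for every $\omega>0$ for which all the terms are defined.
\end{itemize}
Only finitely many terms in \eqref{eq:index} are different from $0$. We start with the obstructions.

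\begin{proposition}\label{prop:obstr}
Suppose that \textup{(G)} or \textup{(I)} fails. Then there is $\eps>0$ such that, for every $f$ of gain at most $\eps$, the system $\dot y=Ay+f(y)$ has the following property. If \textup{(G)} fails, there are exponentially growing solutions with arbitrarily small initial values. If \textup{(I)} fails, every neighbourhood of $0$ contains a non-zero equilibrium or a non-zero periodic orbit.
\end{proposition}

The part concerning (G) is the classical one. Our main result says that there are no other obstructions.

\begin{theorem}\label{main}
Let $A$ and $B$ be bounded and let \eqref{eq:control} be null-controllable. The following are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{eq:control} is low gain stabilizable.
\item[(ii)] For every $\eps>0$ there is a feedback of gain at most $\eps$ for which all solutions starting in some neighbourhood of $0$ tend to $0$.
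\item[(iii)] The operator $A$ satisfies \textup{(G)} and \textup{(I)}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:jordan}
Let $B=\id$ and $\lambda\in\RR$. The system with $A=\lambda\id+E$ is low gain stabilizable if and only if $\lambda\le-1$ or $\lambda=1$. The system with $A=\lambda\id+E^*$ is low gain stabilizable if and only if $\lambda\le1$. In both cases the feedbacks can be chosen linear if and only if $\lambda\le-1$.
\end{corollary}

Notice that the Jordan block with $\lambda=1$ is low gain stabilizable, while its finite sections are not, and neither are the less unstable blocks with $-1<\lambda<1$. The feedbacks we construct are Lipschitz. We do not claim that they are differentiable at the origin.

\section{Obstructions to asymptotic stability}\label{sec:obstr}

Let $\mathcal C^j$ be the space of $2\pi$-periodic $C^j$ functions with values in $\ell^2$. For $\omega>0$ define $L_\omega:\mathcal C^1\to\mathcal C^0$ by $L_\omega w=\omega w'-Aw$. Split $\mathcal C^j$ into the trigonometric polynomials of degree at most $n$ and the functions whose Fourier coefficients vanish for $|k|\le n$. On the second summand $\|w\|_\infty\le Cn^{-1/2}\|w'\|_\infty$, by the Cauchy--Schwarz inequality and Parseval's identity. So $L_\omega$ is an isomorphism there when $n$ is large. On the first summand $L_\omega$ acts as
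\begin{equation}\label{eq:modes}
(-A)\oplus(i\omega-A)\oplus\dots\oplus(in\omega-A),
\end{equation}
and the time shift by $t$ multiplies the $k$-th mode by $e^{ikt}$.

\begin{proof}[Proof of Proposition \ref{prop:obstr}]
Suppose that the line $\re z=\mu$, $0<\mu<s(A)$, misses $\sigma(A)$. Let $y=y_++y_-$ be the corresponding spectral decomposition. In a suitable equivalent Hilbert norm we have $\langle Ay_+,y_+\rangle\ge(\mu+\delta)\|y_+\|^2$ and $\langle Ay_-,y_-\rangle\le(\mu-\delta)\|y_-\|^2$ with $\delta>0$. For small $\eps$ the function $q=\|y_+\|^2-\|y_-\|^2$ satisfies $\dot q\ge2\mu q$ along solutions. It is positive at points arbitrarily close to $0$, and the first claim follows.

Suppose that $A$ is onto but not injective, and let $R$ be a bounded right inverse. For $z\in\ker A$ and $\eps\|R\|\le1/2$, the equation $y=z-Rf(y)$ has a solution with $\frac23\|z\|\le\|y\|\le2\|z\|$. This solution is an equilibrium.

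Finally, let $A$ be invertible and let the sum in \eqref{eq:index} be positive. By \eqref{eq:modes} there are a bounded operator $R:\mathcal C^0\to\mathcal C^1$ and a projection $\Pi$ onto a finite dimensional space $W$, both commuting with time shifts, such that $L_\omega R=\id-\Pi$. Moreover, $\ker L_\omega$ contains a shift invariant finite dimensional space $Z$ with $\dim Z>\dim W$. Neither $Z$ nor $W$ contains a non-zero constant.

For small $\eps$ and $z\in Z$, the equation $w=z+R(f\circ w)$ has a unique solution $w_z$, whose norm is comparable to that of $z$. The map $z\mapsto\Pi(f\circ w_z)$ from $Z$ to $W$ is continuous and commutes with time shifts. We use the Borsuk--Ulam theorem for the circle group (see \cite{FHR}): a continuous equivariant map between representations without non-zero fixed vectors vanishes somewhere on each invariant sphere centred at $0$, provided that the target has the smaller dimension. At such a zero $L_\omega w_z=f\circ w_z$. Hence $y(t)=w_z(\omega t)$ is a non-zero periodic solution, as small as we wish.
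\end{proof}

\begin{remark}\label{rem:C1}
Let $f$ be $C^1$ near $0$, with $f(0)=0$ and $Df(0)=0$. Composing $f$ with the nearest point projection onto a small ball gives a map of small gain. Therefore (G) and (I) hold for the linear part of every asymptotically stable equilibrium of a $C^1$ vector field. For example, $\lambda\id+E$ with $|\lambda|<1$ is never such a linear part.
\end{remark}

\section{Removing bounded solutions}\label{sec:exp}

In this section and the next one we assume (G), (I) and $s(A)>0$. We denote the complex space $\ell^2$ by $\KK$, and we identify it with other separable infinite dimensional complex Hilbert spaces when convenient. A complex space that forms part of a state space is regarded as a real space. We often use the following fact: along a non-zero solution of a Lipschitz system with an equilibrium at $0$, the function $\log\|y(t)\|$ is Lipschitz with the same constant.

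\subsection{A normal form}
A small linear perturbation splits off from $A$ a supply of scalar blocks. These will serve as the memory of the controller.

\begin{lemma}\label{lem:normal}
For every $\eps>0$ there are an operator $A'$ with $\|A'-A\|\le2\eps$, rationals $a<0<b$, numbers $\lambda(\mu)$ with real part $\mu$ for $\mu\in\QQ\cap[a,b]$, a non-empty finite union $I=-I$ of non-degenerate compact intervals, and an operator
\[
P(w,v)=(Dw+Jv,\ \mathcal Mv),\qquad (\mathcal Mv)(\sigma)=i\sigma v(\sigma),
\]
on a space $H_0\oplus L^2(I;\KK)$, with the following properties. Call the operators $\lambda(\mu)\id$ on $\KK$ \emph{registers}, and put
\[
\GG=\{\omega>0:\ k\omega\notin\operatorname{int}I\text{ for all }k\in\ZZ\}.
\]
\begin{itemize}
\item[(a)] $P$ is the direct sum of an operator with spectrum in $\{a<\re z<b\}$ and of one register for each $\mu\in\QQ\cap[a,b]$.
\item[(b)] $A'$ is similar to $P\oplus A_-$, where $A_-$ has its spectrum in $\{\re z<0\}$.
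\item[(c)] Either $\GG$ is empty, or $\ker D^*\neq0$, or $D$ is invertible and, for every $\omega\in\GG$, the operators $D-ik\omega$, $k\ge1$, are Fredholm with non-positive sum of indices.
\end{itemize}
\end{lemma}

\begin{proof}
We use standard Fredholm theory \cite[Chapter XI]{Con}. Let $\Sigma$ be the set of $z$ for which the range of $A-z$ has infinite codimension. It is compact and symmetric about the real axis. Also, $z\in\Sigma$ if and only if $(A-z)^*$ tends to $0$ along some orthonormal sequence.

Let $[a_0,s(A)]$ be the connected component of $s(A)$ in $\re\sigma(A)$. By (G) we have $a_0\le0$. The unbounded component of the Fredholm domain contains only countably many spectral points. Hence every line $\re z=\mu\in[a_0,s(A)]$ meets the essential spectrum, since otherwise a strip around it would lie in this component. The highest point $z_\mu$ of the essential spectrum on the line is a limit of resolvent points on the line. It lies in $\Sigma$, because otherwise $A-z_\mu$ would be Fredholm by the continuity of the index.

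Choose a closed disc in the resolvent set, centred on this line and contained in the $\eps/2$-neighbourhood of $z_\mu$. If $\mu\ne0$, take it disjoint from the imaginary axis. Finitely many of these discs have real projections covering an interval $[a,b]$ with rational $a<a_0$ and $b>s(A)$. Choose the numbers $\lambda(\mu)$ in these discs, and let $N_0$ be the sum of one register for each $\mu$. Let $I$ be a symmetric finite union of intervals $[\sigma-\eps,\sigma+\eps]$ with $i\sigma\in\Sigma$. We choose it so that $i\operatorname{int}I$ contains the purely imaginary points of $\Sigma$ and of the discs.

The normal operator $\Lambda'=\mathcal M\oplus N_0$ is within $\eps$ of a diagonal operator $\Lambda$ whose entries $\zeta_n$ take finitely many values, all in $\Sigma$. Choose inductively vectors $e_n$ in the complexification of $\ell^2$ such that the family $\{e_n,\bar e_n\}$ is orthonormal and $\sum\|(A-\zeta_n)^*e_n\|$ is as small as we wish. This is possible because every closed subspace of finite codimension contains a complex plane on which $(A-\zeta_n)^*$ is small, and every complex plane contains a unit vector $e$ with $\langle e,\bar e\rangle=0$. If $\ker A^*\ne0$, we also take all $e_n$ orthogonal to a fixed real vector $e_*\ne0$ in this kernel.

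The real operator $Ry=(\sqrt2\langle y,e_n\rangle)_n$ satisfies $RR^*=\id$, and $RA-\Lambda R$ is small. Put
\[
A_0=A+R^*(\Lambda R-RA),\qquad A'=A_0+R^*(\Lambda'-\Lambda)R .
\]
Then $RA_0=\Lambda R$ and $RA'=\Lambda'R$. So $\ker R$ is invariant under $A_0$ and $A'$, and both have the same restriction $D_0$ to it. For $z\notin\Sigma$, the kernels and cokernels of $D_0-z$ and $A_0-z$ have the same dimensions.

Fix $a_1\in(a,a_0)\setminus\re\sigma(A)$. If $A_0$ is close enough to $A$, then $\sigma(D_0)$ misses the discs, their conjugates, the line $\re z=a_1$ and the half-plane $\re z\ge b$. Split $D_0$ along this line as $D_+\oplus A_-$. An off-diagonal block between operators with disjoint spectra can be removed by a similarity. This gives (a) and (b) with $D=D_+\oplus N_0$.

For (c), assume that $\GG\ne\emptyset$. Then $0\notin\operatorname{int}I$, and so $0\notin\Sigma$. If $A$ is not onto, then $e_*$ exists, lies in $\ker R$, and is orthogonal to the range of $A_0$. Thus $\ker D^*\neq0$. If $A$ is onto, the last alternative follows from (I). Indeed, invertibility and the indices of $A-i\sigma$, $\sigma\notin\operatorname{int}I$, are preserved when $A_0$ is close enough to $A$, while $N_0-i\sigma$ and $A_--i\sigma$ are invertible for these $\sigma$.
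\end{proof}

We fix these objects. The set $\GG$ is closed, bounded away from $0$, and invariant under multiplication by positive integers.

\subsection{Periodic solutions}
The next lemma is the only place where property (c), and hence (I), is needed. Here $\mathcal C^j$ consists of functions with values in $H_0$.

\begin{lemma}\label{lem:cycles}
For every $\eps>0$ there are $g:H_0\to H_0$ of gain at most $\eps$ and $c>0$ such that
\begin{equation}\label{eq:cycles}
\|\omega w'-Dw-g(w)\|_\infty\ge c\|w\|_\infty\qquad\text{for all }\omega\in\GG,\ w\in\mathcal C^1 .
\end{equation}
\end{lemma}

\begin{proof}
Denote the left hand side by $\rho$. If $D^*e=0$ for a unit vector $e$, take $g(w)=\eps\|w\|e$. Taking the scalar product with $e$ and integrating over a period gives $\eps\min\|w\|\le\rho$. Then \eqref{eq:cycles} follows from Gronwall's inequality, because $\inf\GG>0$.

It remains to treat the last alternative in (c). We may decrease $\eps$. If $\rho\le\|w\|_\infty$, then $w$ differs from its mean by $O(\|w\|_\infty/\omega)$. Averaging and using the invertibility of $D$, we obtain \eqref{eq:cycles} for all $\omega\ge\omega_*$ and all $g$ of small gain, with some fixed $\omega_*$.

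By \eqref{eq:modes}, applied to $D$, the operator $L_\omega w=\omega w'-Dw$ is Fredholm of index at most $0$ for $\omega$ in a compact neighbourhood $\GG'$ of $\GG\cap(0,\omega_*]$. For small $\eps$ this remains true after any perturbation of norm at most $\eps$.

Enumerate the maps $g_n(w)=\gamma_n\|w\|\,m(w/\|w\|)\,e$, where $e$ belongs to an orthonormal basis and $m$ is a monomial in the coordinates. Choose $\gamma_n>0$ so that the derivatives of $g_n$ up to order three are bounded by $1$ on the unit sphere. For $\alpha$ in the open $\eps$-ball of $\ell^1$ put $g_\alpha=\sum\alpha_ng_n$. Consider the $C^2$ map
\[
\Psi(w,\omega,\alpha)=L_\omega w-g_\alpha(w)\in\mathcal C^0 .
\]
Here $\omega\in\operatorname{int}\GG'$, and $w$ ranges over the open set of nowhere vanishing functions in $\mathcal C^1$ for which $w/\|w\|$ is an embedding of the circle.

The derivative of $\Psi$ in $(w,\omega)$ is Fredholm of index at most $1$. Its derivative in $\alpha$ has dense range by the Stone--Weierstrass theorem. So $\Psi$ is a submersion. By the Sard--Smale theorem \cite{Sm}, applied to the projection $\Psi^{-1}(0)\to\ell^1$, there is $\alpha$ for which the derivative in $(w,\omega)$ is onto at every zero of $\Psi(\cdot,\cdot,\alpha)$. Its kernel then has dimension at most $1$. But the equation is invariant under positive scalings and time shifts, so this kernel would contain the independent vectors $(w,0)$ and $(w',0)$. Hence $\Psi(\cdot,\cdot,\alpha)$ has no zeros. We take $g=g_\alpha$.

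Suppose that $L_\omega w=g(w)$ with $w\ne0$ and $\omega\in\GG$. The function $w$ is not constant, since $D$ is invertible. Replacing $\omega$ by a multiple, we may assume that $2\pi$ is its least period. Then $\omega<\omega_*$. If $w(t_1)=\beta w(t_2)$ with $\beta>0$, then $w(t+t_1-t_2)=\beta w(t)$ for all $t$ by homogeneity. This forces $\beta=1$ and $t_1-t_2\in2\pi\ZZ$. Similarly, $w'$ is nowhere parallel to $w$. So $w/\|w\|$ is an embedding, which is impossible.

If \eqref{eq:cycles} failed for every $c$, there would be $\omega_n\to\omega\in\GG\cap(0,\omega_*]$ and $w_n$ with $\|w_n\|_\infty=1$ and $L_\omega w_n-g(w_n)\to0$. Since $L_\omega$ is Fredholm, we have $\|w\|_{\mathcal C^1}\le C\|L_\omega w\|_\infty+\|Kw\|$ with $K$ of finite rank. The constant $C$ can be chosen uniformly on $\GG'$, so we may assume that $C\eps<1/2$. Applying the estimate to differences $w_n-w_m$, we find a convergent subsequence. Its limit is a non-zero solution, and we have just excluded these.
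\end{proof}

\subsection{Expansivity}
We call an autonomous Lipschitz system with an equilibrium at $0$ \textit{expansive} if there is $\tau>0$ such that all its solutions satisfy
\[
\|y(0)\|\le\tfrac12\max_{|t|\le\tau}\|y(t)\| .
\]
By iteration, $1/2$ can be replaced by any positive number. So a direct sum of two expansive systems is expansive. A register with $\mu\ne0$ is expansive. For an expansive system there are $C,\kappa>0$ such that
\begin{equation}\label{eq:V}
\|y(t)\|\le C\big(e^{-\kappa(t-t_1)}\|y(t_1)\|+e^{-\kappa(t_2-t)}\|y(t_2)\|\big),\qquad t_1\le t\le t_2 .
\end{equation}
Indeed, if $e^{\kappa\tau}<2$, then the quotient of $\|y(t)\|$ by the bracket attains its maximum within distance $\tau$ of an endpoint.

We will twice need to choose, in a Lipschitz way, a direction that is not parallel to a given vector.

\begin{lemma}\label{lem:fresh}
There are $\gamma>0$ and a Lipschitz map $\Xi:\ell^2\to\ell^2$, whose values are unit vectors with non-negative coordinates, such that $\langle\Xi(x),x\rangle\le1-\gamma$ whenever $\|x\|=1$.
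\end{lemma}

\begin{proof}
By a theorem of Lin and Sternfeld \cite{LS}, every non-compact closed convex subset of a Banach space has a Lipschitz self-map $F$ with $\inf\|F(x)-x\|>0$. Apply it to the set $X$ of non-negative vectors of norm at most $1/2$. For $x\in X$ put $\iota(x)=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$. For $x\in\ell^2$ let $\pi(x)$ be the point of $X$ nearest to $Ex$. Then $\pi$ is $1$-Lipschitz and $\pi\iota=\id$. So $\Xi=\iota F\pi$ satisfies $\|\Xi(x)-x\|\ge\|F\pi(x)-\pi(x)\|$, and this is bounded away from $0$.
\end{proof}

\begin{proposition}\label{prop:exp}
There are maps $f_0$ of arbitrarily small gain such that $\dot y=Py+f_0(y)$ is expansive.
\end{proposition}

\begin{proof}
Take $g$ from Lemma \ref{lem:cycles} and write $y=(w,v)$. For $y\ne0$ put $y^\circ=(y/\|y\|,\log\|y\|)$. Gaussian kernels on a Hilbert space are positive definite. So there are maps $\Phi_m$, $m\ge1$, with values in separable complex Hilbert spaces, such that $\Phi_m(0)=0$ and
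\[
\langle\Phi_m(y),\Phi_m(z)\rangle=\|y\|\|z\|\exp(-m\|y^\circ-z^\circ\|^2).
\]
Since $\Lip\Phi_m=O(\sqrt m)$, the map $\Phi(y)=v\oplus\bigoplus_m2^{-m}\Phi_m(y)$ is Lipschitz. We regard it as a map into $\KK$.

Identify the space of values of $v$ with $\KK\otimes\KK$. Write $v=\sum_jv_j\otimes e_j$ and $|v|=(\|v_j\|)_j\in\ell^2$. Consider the system
\begin{equation}\label{eq:base}
\dot w=Dw+Jv+g(w),\qquad \dot v(\sigma)=i\sigma v(\sigma)+\eta h(y),
\end{equation}
where
\[
h(y)=\Phi(y)\otimes\Xi\Big(\frac{|v|}{\max\{\|v\|,\theta\|y\|\}}\Big).
\]
The number $\theta>0$, fixed below, depends only on $J$ and on the constant in \eqref{eq:cycles}. The map $h$ is Lipschitz, and $\eta>0$ is chosen small after $\theta$. Along a solution, let $\Xi(t)$ denote the second factor of $h$, and put
\[
k_m(t,s)=\langle\Phi_m(y(t)),\Phi_m(y(s))\rangle\,\langle\Xi(t),\Xi(s)\rangle .
\]
This kernel is non-negative and positive definite. For large $m$ it satisfies
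\begin{equation}\label{eq:diag}
k_m(t,s)\ge c\|y(t)\|^2\qquad\text{if }|t-s|\le m^{-1/2}.
\end{equation}

\textbf{Solutions do not nearly return.} We claim that for any $0<\tau<\tau'$ there is $c>0$ such that all solutions satisfy
\begin{equation}\label{eq:return}
\|y(t)-y(0)\|\ge c\|y(0)\|,\qquad\tau\le t\le\tau' .
\end{equation}
Otherwise, take solutions $y_n$ violating this with $c=1/n$. We divide $y_n$ and $h(y_n)$ by $\|y_n(0)\|$ without changing the notation. Along a subsequence, $\|y_n(t)-y_n(s)\|$ converges locally uniformly to a function $d(t,s)$. By Gronwall's inequality, $d(t,s)=0$ exactly when $t-s$ belongs to a certain closed subgroup of $\RR$. This subgroup is not $\{0\}$. If it is not $\RR$, write it as $p\ZZ$ with $p>0$. If it is $\RR$, choose any $p$ with $2\pi/p>\max I$.

Put $\omega=2\pi/p$. We drop the index $n$ and write $o(1)$ for terms tending to $0$ as $n\to\infty$. The Fourier coefficients of $v$ and $h(y)$ on $[0,p]$ satisfy
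\begin{equation}\label{eq:fourier}
i(k\omega-\sigma)\hat v_k(\sigma)=\eta\hat h_k+o(1)\qquad\text{in }L^2(I).
\end{equation}
If $k\omega\in I$, restrict \eqref{eq:fourier} to an interval of length $\rho$ in $I$ that contains $k\omega$. We get $\eta\sqrt\rho\,\|\hat h_k\|\le C\rho+o(1)$ for every small $\rho$, and so $\hat h_k\to0$.

On the other hand, if the subgroup is $p\ZZ$, then for every $k$
\[
4^mp^2\|\hat h_k\|^2\ge\int_0^p\!\!\int_0^p\cos k\omega(t-s)\,k_m(t,s)\,dt\,ds\ge cm^{-1/2}-Ce^{-cm}
\]
for large $m$ and $n$. Here we used \eqref{eq:diag}, and the fact that $d(t,s)$ is bounded away from $0$ on the set where the cosine is negative. If the subgroup is $\RR$, then $\|\hat h_0\|$ stays away from $0$. In both cases no multiple of $\omega$ lies in $I$. In particular $\omega\in\GG$, and $p\le2\pi/\inf\GG$.

The constants in the rest of this step do not depend on $\eta$. After a correction of size $o(1)$ in $C^1$, the function $w$ is $p$-periodic. So \eqref{eq:cycles} gives $\max\|v\|\ge3\theta\max\|y\|$ on $[0,p]$, for large $n$ and a suitable $\theta$. This is our choice of $\theta$. By \eqref{eq:base}, the vector $|v|$ changes by $O(\eta)$ on $[0,p]$. For small $\eta$ it follows that $\|v\|\ge\theta\|y\|$ on $[0,p]$, and that $\Xi(t)=\Xi_0+O(\eta)$, where $\Xi_0=\Xi(|v(0)|/\|v(0)\|)$.

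Let $Q$ be the orthogonal projection onto $\Xi_0^\perp$ in the last tensor factor. By Lemma \ref{lem:fresh},
\[
\|(\id-Q)v(0)\|\le\langle\Xi_0,|v(0)|\rangle\le(1-\gamma)\|v(0)\| .
\]
Since $Q$ commutes with $\mathcal M$, we obtain
\begin{equation}\label{eq:Qv}
\|Qv(t)\|\ge\gamma\theta-C\eta,\qquad 0\le t\le p.
\end{equation}
Next, $\|Q\hat h_k\|\le C\eta$. Also $\|\hat h_k\|\ge\|\hat v_k\|-C\eta$, because $v$ is a component of $\Phi$. By \eqref{eq:fourier} we have $\hat v_k=u_k\otimes\hat h_k+o(1)$ with a scalar function $u_k\in L^2(I)$. So either $\|\hat v_k\|\le2C\eta$ or $\|u_k\|\le2+o(1)$. In both cases $\|Q\hat v_k\|\le2C\eta+o(1)$. Together with $\|\hat v_k\|\le C/|k|$ and Parseval's identity, this gives
\[
\frac1p\int_0^p\|Qv\|^2dt\le C\eta+o(1).
\]
For small $\eta$ this contradicts \eqref{eq:Qv}, and \eqref{eq:return} is proved.

\textbf{An inequality of Ingham type.} Take a smooth $\psi\ge0$ supported in $I$ with $\int\psi=1$, and put $\phi(t)=\int\psi(\sigma)\cos\sigma t\,d\sigma$. By \eqref{eq:base},
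\[
e^{-i\sigma t_2}v(t_2,\sigma)-e^{-i\sigma t_1}v(t_1,\sigma)=\eta\int_{t_1}^{t_2}e^{-i\sigma t}h(y(t))\,dt .
\]
Integrating the squared norm against $\psi$, we get
\begin{equation}\label{eq:ingham}
\int_{t_1}^{t_2}\!\!\int_{t_1}^{t_2}\phi(t-s)k_m(t,s)\,dt\,ds\le C_m\big(\|y(t_1)\|^2+\|y(t_2)\|^2\big).
\end{equation}
Choose $\tau$ such that $\phi\ge1/2$ on $[-2\tau,2\tau]$. Then choose $n_0$ such that
\[
\sum_{|j|>n_0}\ \max_{|t-j\tau|\le\tau}|\phi(t)|\le\tfrac14 .
\]
Let $t_1,t_2\in\tau\ZZ$, and let $E_{jl}\ge0$ be the integral of $k_m$ over the square of side $\tau$ with lower left corner $(j\tau,l\tau)$. By \eqref{eq:diag} we have $E_{jj}\ge cm^{-1/2}\|y(j\tau)\|^2$. By \eqref{eq:return} we have $E_{jl}\le Ce^{-cm}\|y(j\tau)\|^2$ for $2\le|j-l|\le n_0$. Positive definiteness gives $E_{jl}\le(E_{jj}+E_{ll})/2$ for all $j,l$. So the left hand side of \eqref{eq:ingham} is at least
\[
\big(\tfrac14cm^{-1/2}-Ce^{-cm}\big)\sum_{t_1\le j\tau<t_2}\|y(j\tau)\|^2 .
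\]
Fix a large $m$. Since $\log\|y\|$ is Lipschitz, we obtain for all $t\ge1$
\[
S(t):=\int_{-t}^t\|y(s)\|^2ds\le C\big(\|y(t)\|^2+\|y(-t)\|^2\big)=CS'(t).
\]
Hence $CS'(t)\ge e^{(t-1)/C}S(1)\ge ce^{t/C}\|y(0)\|^2$, and the system is expansive.
\end{proof}

\section{Stabilization}\label{sec:stab}

In this section we prove the following statement and deduce Theorem \ref{main} from it.

\begin{proposition}\label{prop:stab}
There are maps $f$ of arbitrarily small gain such that $\dot y=Py+f(y)$ is globally exponentially stable.
\end{proposition}

By Lemma \ref{lem:normal}(a) we can fix an equivalent Hilbert norm in which $\langle Py,y\rangle\le b\|y\|^2$, and in which the sum of $P$ and finitely many registers is orthogonally equivalent to $P$. Thus we may adjoin finitely many registers to the state, and the resulting feedback is still a static feedback for $P$. We fix a small rational $\eps>0$ and construct $f$ of gain at most $C\eps$, with an absolute constant $C$.

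The construction has three steps. First we stabilize with the help of an external oscillating signal. Then we lower the growth rate to $2\eps$, using the logarithm of a growing component to measure time. Finally we generate the signal inside the system.

\subsection{Stabilization with a clock}
Put $\Omega=\eps/48$. A \textit{$\nu$-clock} is a Lipschitz function $\xi(t)$ with values in the closed unit ball of $\KK$ such that $\|\dot\xi-i\Omega\xi\|\le\nu$ almost everywhere. The norm of a $\nu$-clock is $\nu$-Lipschitz. From now on we write $\hat\xi=\xi/\|\xi\|$.

We need a special case of the similarity orbit theorem of Apostol, Herrero and Voiculescu \cite[Theorem 9.2]{AFHV}. Let $X$ and $Y$ be complex linear operators on $\KK$. Suppose that $\sigma(X)$ is connected and contains $\sigma(Y)$, that $X-z$ is not semi-Fredholm for any $z\in\sigma(X)$, and that the essential spectrum of $Y$ has no isolated points. Then $X$ is a norm limit of operators similar to $Y$.

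\begin{lemma}\label{lem:clock}
Let $0<\mu\le b$, and let $T$ be a bounded operator on a separable real Hilbert space with $\re\sigma(T)\subset[a,\mu]$. There are a finite sum $N$ of registers with real parts in $[a,\mu]\setminus\{0\}$, a Lipschitz operator valued map $K$ on the unit sphere of $\KK$ with $\|K\|\le\eps/16$, and $M,\nu>0$ with the following property. For every $\nu$-clock with $\|\xi\|\equiv1$, the solutions of
\[
\dot y=\big(T\oplus N+K(\xi(t))\big)y
\]
satisfy $\|y(t)\|\le M\|y(s)\|$ for $t\ge s$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the rectangle $a\le\re z\le\mu$, $|\im z|\le\|T\|+1$. Let $X$ and $Y$ be complex normal operators whose spectra are $\Delta$ and its left side, respectively. Let $X_1$ be the sum of $X$ and countably many copies of the complexification of $T$. By the quoted theorem, $X$ is a limit of operators similar to $X_1$, and $X_1$ is a limit of operators similar to $Y$. As real operators, $T\oplus X_1$ and $X_1$ are orthogonally equivalent. So $T\oplus X$ is a limit of real operators with spectrum on the line $\re z=a<0$.

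Choose a finite $2\Omega$-net of $\Delta$ consisting of points $\lambda(\mu_l)+im_l\Omega$ with $\mu_l\ne0$ and $m_l\in\ZZ$. Put $N=\bigoplus\lambda(\mu_l)\id$ and $N'=\bigoplus(\lambda(\mu_l)+im_l\Omega)\id$. We can take $X$ within $2\Omega$ of $N'$. Hence there is $K_0$ with $\|K_0\|\le3\Omega$ and $s(T\oplus N'+K_0)<0$.

It remains to shift the frequencies of $N$ by means of the clock. We do this by an Eilenberg swindle. Let $R_1,R_2$ be isometries of $\KK$ whose ranges are orthogonal complements of each other. For a unit vector $\xi$ let $\Pi_\xi$ be the orthogonal projection onto $\CC\xi$. The formula
\[
\Gamma(\xi)(x,x')=\xi\otimes R_1x+\big(\Pi_\xi\otimes R_2+(\id-\Pi_\xi)\otimes\id\big)x'
\]
defines a unitary operator from $\KK\oplus(\KK\otimes\KK)$ onto $\KK\otimes\KK$. It satisfies $\Gamma(e^{it}\xi)=\Gamma(\xi)\operatorname{diag}(e^{it},1)$. Identify $\KK\otimes\KK$ with $\KK$, and let $F$ exchange the two summands. Then $W(\xi)=\Gamma(\xi)F\,\Gamma(\bar\xi)^*$ is unitary and Lipschitz in $\xi$, and $W(e^{it}\xi)=e^{it}W(\xi)$.

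Put $O(\xi)=\id\oplus\bigoplus_lW(\xi)^{m_l}$ and $K=O^*K_0O$. The function $O(\xi(t))y(t)$ solves a linear equation whose operator is within $C\nu$ of $T\oplus N'+K_0$. For small $\nu$ this equation is uniformly exponentially stable.
\end{proof}

\subsection{Lowering the growth rate}
Let $T$ be the sum of $P$ and finitely many registers. We say that a system
\begin{equation}\label{eq:module}
\dot y=Ty+f(y,\xi),\qquad\xi\in\KK,\ \|\xi\|\le1,
\end{equation}
\textit{has rate $\mu$} if there are $M\ge1$ and $\nu>0$ such that the following hold.
\begin{itemize}
\item[(R1)] $f(0,\xi)=0$, $\ \sup_\xi\Lip f(\cdot,\xi)<3\eps$, and $\|f(y,\xi)-f(y,\xi')\|\le M\|y\|\|\xi-\xi'\|$.
\item[(R2)] If $\xi$ is a $\nu$-clock on $[s,t]$, then $\|y(t)\|\le Me^{\mu(t-s)}\|y(s)\|$.
\item[(R3)] If in addition $\|\xi\|\equiv1$ on $[s,t]$, then $\|y(t)\|\le Me^{-\eps(t-s)}\|y(s)\|$.
\item[(R4)] For $\xi\equiv0$ the system is expansive.
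\end{itemize}
We will substitute functions of the state for $\xi$. If such a function has local Lipschitz constant at most $\rho/\|y\|$, then by (R1) the substitution increases the gain by at most $M\rho$. We denote by $\beta_\ell(r)$ the function that equals $0$ for $r\le e^\ell$, equals $1$ for $r\ge e^{2\ell}$, and is affine in $\log r$ in between.

The main tool is a long finite Jordan block. It grows at the rate given by its eigenvalue, but it strongly amplifies inputs that grow somewhat faster. Let $S_n$ be the nilpotent forward shift on $\CC^{n+1}$, with basis $e_0,\dots,e_n$. Fix a Lipschitz function $\phi\ge0$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$. For $r\ge0$ put $h(r)=(2^j\phi(2^{-j}r))_{j\in\ZZ}$. This is a Lipschitz map into $\ell^2(\ZZ)$ with $h(0)=0$.

\begin{lemma}\label{lem:filter}
Let $\re\lambda=\mu>0$ and $\eta,M>0$. There is $n$ with the following property. Let $r>0$ be a function on $[0,\tau]$ such that $\log r$ is $M$-Lipschitz and $r(t)\le Me^{(\mu+\eps/2)(t-s)}r(s)$ for $s\le t$. Suppose that some solution of
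\[
\dot x=(\lambda+\eps S_n)x+\eta\,e_0\otimes h(r)
\]
satisfies $\|x\|\le Mr$ on $[0,\tau]$. Then $r(\tau)\le ne^{\mu\tau}r(0)$.
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $n$. Move the origin of time to the first moment when $e^{-\mu t}r(t)=\sqrt n\,r(0)$. The distances from this moment to both ends of the interval tend to infinity. Choose $j$ so that $2^{-j}r\in[1,2]$ at this moment. Divide $r$ and $x$ by $2^j$, and keep only the $j$-th coordinate of $x$ in the factor $\ell^2(\ZZ)$.

By the Arzel\`a--Ascoli theorem we obtain limit functions $r,x_0,x_1,\dots$ on $\RR$. They satisfy $\sum|x_k|^2\le M^2r^2$ and $\phi(r(0))=1$. Also $r(t)\le2e^{\mu t}$ for $t\le0$, and $r(t)\le2Me^{(\mu+\eps/2)t}$ for $t\ge0$. For $|z|<1$ the function
\[
X(t,z)=e^{-(\lambda+\eps z)t}\sum_{k\ge0}x_k(t)z^k
\]
satisfies $\partial_tX=\eta e^{-(\lambda+\eps z)t}\phi(r(t))$.

For large negative $t$ we have $\phi(r(t))=0$, so $X$ is an analytic function of $z$ that does not depend on $t$. Letting $t\to-\infty$, we see that it vanishes for $\re z<0$, and hence identically. For $\re z>1/2$ we have $X(t,z)\to0$ as $t\to+\infty$. Thus $\phi\circ r$ is a bounded continuous function, supported on a right half-line, whose Laplace transform vanishes on an open set. It is therefore zero, which contradicts $\phi(r(0))=1$.
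\end{proof}

Below $\chi_1$ and $\chi_2$ are piecewise linear functions of $\|\xi\|$ with values in $[0,1]$. We take $\chi_1=1$ on $[0,\frac25]$ and $\chi_1=0$ on $[\frac35,1]$. We take $\chi_2=0$ on $[0,\frac45]$ and $\chi_2(1)=1$.

\begin{lemma}\label{lem:step}
Let $\mu\in\QQ\cap[3\eps/2,b]$. If there is a system of rate $\mu+\eps/2$, then there is a system of rate $\mu+\eps/4$.
\end{lemma}

\begin{proof}
Let \eqref{eq:module} be the given system, with constants $M$ and $\nu$. Put $\lambda=\lambda(\mu)$. Adjoin a register with eigenvalue $\lambda$ and state $x\in\CC^{n+1}\otimes\ell^2(\ZZ)$. Take $N$ and $K$ from Lemma \ref{lem:clock}, applied to this register, and adjoin $N$ with state $z$.

The operator $G=\lambda+\eps S_n$ satisfies $\re\langle Gx,x\rangle\ge\frac\eps2\|x\|^2$. So for $x\neq0$ there is a unique time $\tau_j(x)$ at which $\|e^{\tau_jG}x\|=e^{j\ell_0}$. Here $j\in\ZZ$ and $\ell_0$ is a large number. Let $c(u)=\cos(\pi u/2)$ for $|u|\le1$, and $c(u)=0$ otherwise. Then
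\[
\Theta(x)=\Big(c\big(\ell_0^{-1}\log\|x\|-j\big)\,e^{-i\Omega\tau_j(x)}\Big)_{j\in\ZZ}
\]
is a unit vector. Along the solutions of $\dot x=Gx$ it is a $C/\ell_0$-clock. Its local Lipschitz constant is at most $C(\ell_0)/\|x\|$. These constants do not depend on $n$.

Put $\alpha=\frac\pi2\min\{1,5\|\xi\|\}$ and
\[
\xi'=(\sin\alpha)\,\hat\xi\ \oplus\ (\cos\alpha)\,\beta_\ell\big(\|x\|/\|y\|\big)\,\Theta(x).
\]
We regard $\xi'$ as an element of the unit ball of $\KK$. It has norm $1$ if $\|\xi\|\ge\frac15$ or $\|x\|\ge e^{2\ell}\|y\|$. The new system consists of the equation $\dot y=Ty+f(y,\xi')$ and of
\[
\begin{pmatrix}\dot x\\ \dot z\end{pmatrix}
=\begin{pmatrix}\lambda x+\chi_1\big(\eps S_nx+\eta\,e_0\otimes h(\|y\|)\big)\\ Nz\end{pmatrix}
+\chi_2\big(K(\hat\xi)-2\eps\big)\begin{pmatrix}x\\ z\end{pmatrix}.
\]
The constants are chosen in the order $\eta,\ell_0,\ell,n$, and finally the new clock accuracy $\nu'$. We always assume that $\eta\Lip h\le\eps/4$.

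As a function of $(y,x)$, the vector $\xi'$ has local Lipschitz constant at most $(C/\ell+C(\ell_0)e^{-\ell})/\|y\|$. Apart from this dependence and the term with $\eta$, the feedback acts separately on $y$ and on $(x,z)$. So (R1) holds if $\eta$ is small and $\ell$ is large.

For (R4), let $\xi=0$. Then $\frac{d}{dt}\|x\|\ge\frac\eps2\|x\|-C\eta\|y\|$. Also $\|f(y,\xi')-f(y,0)\|\le M\|x\|$, because $\xi'=0$ when $\|x\|\le\|y\|$. Let $\tau$ be an expansivity time of the given system for the factor $1/8$. Suppose that $\|(y,x)\|\le R$ on $[-\tau',\tau']$. Then $\|x\|\le(C\eta+e^{-\eps(\tau'-\tau)/2})R$ on $[-\tau,\tau]$. Gronwall's inequality now gives $\|(y,x)(0)\|\le R/2$, if $\eta$ is small and $\tau'$ is large. This choice does not depend on $\ell_0$, $\ell$ or $n$. The $z$-component is an expansive direct summand.

Now let $\xi$ be a $\nu'$-clock. We assume that $y\neq0$, since for $y\equiv0$ the estimates below reduce to those for $(x,z)$. Where the second component of $\xi'$ is non-zero, we have $\|\dot x-Gx\|\le e^{-\ell}\|x\|$. So $\xi'$ is a clock of accuracy
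\[
C\big(\nu'+1/\ell_0+1/\ell\big)+C(\ell_0)e^{-\ell},
\]
and we make this smaller than $\nu$. If $\|\xi\|\equiv1$, then (R3) follows from (R3) for the given system and from Lemma \ref{lem:clock}.

It remains to prove (R2). Suppose first that $\|\xi\|$ stays in one of the intervals $[\frac35,1]$, $[\frac15,\frac45]$, $[0,\frac25]$. We claim that in time $t$ the norm of the state grows at most by a factor $M'e^{(\mu+\eps/8)t}$, where $M'$ does not depend on $\nu'$.

In the first two cases $y$ decays by (R3). In the first case we use $\chi_1=0$ and $\|K\|\le\eps/16$ to bound $(x,z)$. In the second case we use $\chi_2=0$ and the nilpotency of $S_n$.

In the third case $\dot x=Gx+\eta e_0\otimes h(\|y\|)$ and $\dot z=Nz$. Put $M_1=2Me^{2\ell}$. As long as $\|x\|\le M_1\|y\|$, the function $r=\|y\|$ satisfies the assumptions of Lemma \ref{lem:filter}, by (R2) for the given system. The constants involved do not depend on $n$. We take $n$ from that lemma, and the claim follows for this period of time. Now suppose that $\|x\|\ge M_1\|y\|$ at some moment. From then on, as long as $\|x\|\ge e^{2\ell}\|y\|$, the norm of $x$ increases and (R3) applies to $y$. Hence $\|x\|\ge2e^{2\ell}\|y\|$ from that moment on. So $y$ decays, and the claim follows again from the nilpotency of $S_n$.

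Every time interval of length $1/(5\nu')$ falls under one of the three cases. Therefore the growth factor in time $t$ is at most $(M')^{1+5\nu't}e^{(\mu+\eps/8)t}$. For small $\nu'$ this gives (R2) with rate $\mu+\eps/4$.
\end{proof}

\begin{lemma}\label{lem:slow}
There is a system of rate $2\eps$.
\end{lemma}

\begin{proof}
Take $N$ and $K$ from Lemma \ref{lem:clock} with $T=P$ and $\mu=b$. Then take $f_0$ from Proposition \ref{prop:exp}, acting on the first summand of $P\oplus N$. If the gain of $f_0$ is small enough, the system
\[
\dot y=(P\oplus N)y+f_0(y)+\chi_2\big(K(\hat\xi)-2\eps\big)y
\]
has rate $b+\eps/8$. Indeed, (R2) follows from $\langle Py,y\rangle\le b\|y\|^2$, and (R3) follows from Lemma \ref{lem:clock} and Gronwall's inequality. Now apply Lemma \ref{lem:step} with $\mu=b,\ b-\eps/4,\ b-\eps/2,\dots$, as long as $\mu\ge3\eps/2$.
\end{proof}

\subsection{An internal clock}
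The norm of a component no longer measures time when its growth rate passes through $0$. We therefore use two oscillators $Z_1$ and $Z_2$ whose frequencies differ by $\Omega$. Each of them has two auxiliary components. The component $V$ pushes the oscillator away from $0$. The component $U$ lets it grow until it is much larger than $y$.

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Let \eqref{eq:module} have rate $2\eps$, with constants $M$ and $\nu$. Let $\Phi^t$ be its flow for $\xi\equiv0$. Choose $\tau_0$ such that $Ce^{-\kappa\tau_0}\le1/4$ in \eqref{eq:V}, and put
\[
r=\|y\|,\qquad q=\log\int_0^{\tau_0}\|\Phi^t(y)\|\,dt .
\]
Then $|q-\log r|\le C_0$, and the local Lipschitz constant of $q$ is at most $C_0/r$, for some $C_0\ge1$.

For $j=1,2$ adjoin registers with eigenvalue $\lambda(0)=i\omega_1$ and states $Z_j,V_j\in\KK$ and $U_j\in\CC^{n+1}\otimes\KK$. Put $\omega_2=\omega_1+\Omega$. In \eqref{eq:module} we substitute
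\[
\xi=\beta_\ell\big(\min\{\|Z_1\|,\|Z_2\|\}/r\big)\ \hat Z_2\otimes\overline{\hat Z_1}.
\]
We need some more notation. Let $\chi$ be piecewise linear, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Let $[Z]_r$ be the point nearest to $Z$ in the closed ball of radius $r$, and let $|Z|\in\ell^2$ be the sequence of moduli of the coordinates of $Z$. Let $\varphi$ and $\psi$ be $p$-periodic functions with values in $[0,1]$. Modulo $p$, the function $\varphi$ is the tent function of height $1$ on $[0,\delta]$. The function $\psi$ is $1$-Lipschitz, equals $1$ on $[0,\ell_1+1]$, and vanishes outside $[-1,\ell_1+2]$. Dropping the index $j$, we set
\begin{align*}
\dot U&=(i\omega-10\eps+20\eps S_n)U+\eps\,e_0\otimes[Z]_r,\\
\dot V&=(i\omega-\eps)V+\eta\,\varphi(q)\,r\,\Xi\Big(\frac{|Z|}{\max\{\|Z\|,\theta_1r\}}\Big),\\
\dot Z&=\Big(i\omega-\frac\eps2+\frac{7\eps}2\chi\Big(\frac{\|Z\|}{r+\|U\|}\Big)\Big)Z
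+\chi\Big(\frac{\|Z\|}{\theta r}\Big)\big(\eta\,\varphi(q-\ell_1)[V]_r-5\eps\psi(q)Z\big).
\end{align*}
We take $\theta=1/(4MC_0)$. The other constants are chosen in the order $\ell,n,\theta_1,\delta,\eta,\ell_1,p$. If $\ell$ is large and $\eta$ is small, the whole feedback has gain at most $C\eps$, with an absolute constant $C$.

Where $\xi\ne0$, the last term in the equation for $Z_j$ vanishes, so $\hat Z_j$ rotates exactly with frequency $\omega_j$. Hence $\xi$ is a $C/\ell$-clock, and we choose $\ell$ so that it is a $\nu$-clock. By (R2),
\begin{equation}\label{eq:r}
r(t)\le Me^{2\eps(t-s)}r(s),\qquad s\le t .
\end{equation}
In particular, if $\|Z\|$ grows at the rate $3\eps$ on $[s,t]$, then
\begin{equation}\label{eq:ratio}
\frac{\|Z(t)\|}{r(t)}\ge\frac{e^{\eps(t-s)}}M\,\frac{\|Z(s)\|}{r(s)} .
\end{equation}

It suffices to find $t_*$ such that the norm of every solution falls to half of its initial value at some time in $[0,t_*]$. Since the vector field is Lipschitz, iteration then gives global exponential stability. Below we measure norms in units of the norm of the initial state. No constant depends on this state.

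The linear equations for $U$ and $V$ are stable and have inputs of size $O(r)$. The norm of $Z$ decays at the rate $\eps/2$ whenever $\|Z\|\ge2(r+\|U\|)$. Therefore
\begin{equation}\label{eq:iss}
\|(U,V,Z)(t)\|\le Ce^{-\eps t/2}+C\max_{0\le s\le t}e^{-\eps(t-s)/2}r(s),
\end{equation}
where $C$ depends only on $n$ and $\eps$. This settles the case $y\equiv0$, and we assume that $r>0$.

We say that $Z_j$ is \textit{started} from the first time $t\ge0$ at which $\|Z_j\|\ge r$. If $2\theta r\le\|Z\|\le r$, then $\|Z\|$ grows at the rate $3\eps$. By \eqref{eq:ratio}, a started oscillator satisfies $\|Z\|\ge r/M>2\theta r$ forever. Consequently its direction is $e^{i\omega t}$ times a fixed vector.

\textbf{Decay after both oscillators have started.} Suppose that both have started by a given time $t_0$. The constants in this step may depend on $t_0$. Put $M_1=2M^2e^{2\ell}$, and choose $n$ such that $(5/3)^n\ge48M^2M_1$.

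After time $t_0$, the input $[Z]_r$ has norm at least $r/M$ and rotates with frequency $\omega$. We estimate the last component of $U$ by variation of constants and \eqref{eq:r}:
\[
\|U(s)\|\ge\frac{r(s)}{M^2}\int_0^{s-t_0}\eps e^{-12\eps\tau}\frac{(20\eps\tau)^n}{n!}\,d\tau-Ce^{-9\eps s}.
\]
The integral tends to $\frac1{12}(5/3)^n$ as $s\to\infty$. So $\|U(s)\|\ge2M_1r(s)-Ce^{-9\eps s}$ for large $s$.

Suppose that $r(t)\ge e^{-\eps t}$ at some time $t\ge t_1$, where $t_1$ is a large constant. By \eqref{eq:r} we have $r\ge e^{-2\eps t}/M$ on $[t/2,t]$, and therefore $\|U\|\ge M_1r$ there. So on this interval $\|Z\|$ grows at the rate $3\eps$ whenever $\|Z\|\le M_1r$. By \eqref{eq:ratio}, the quotient $\|Z\|/r$ reaches $M_1$ and then stays at least $M_1/M$. Thus at time $t$ both oscillators satisfy $\|Z_j\|\ge2Me^{2\ell}r$.

As long as both quotients are at least $e^{2\ell}$, we have $\|\xi\|=1$, and (R3) applies. The oscillators decay at most at the rate $\eps/2$. Hence the quotients never fall below $2e^{2\ell}$, and $r(t')\le Me^{-\eps(t'-t)}r(t)$ for all $t'\ge t$.

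Apply this to the first time $t\geq t_1$ with $r(t)\ge e^{-\eps t}$, if there is one. In all cases we get $r(t)\le Ce^{-\eps t}$ for every $t\ge0$. By \eqref{eq:iss}, the norm of the solution is halved within a time that depends only on $t_0$.

\textbf{The growth phase.} It remains to show that within a bounded time either the norm is halved or both oscillators have started. Until both have started we have $\xi=0$, and so $y(t)=\Phi^t(y(0))$. We work on this time interval.

Suppose that $r(t)\le c_1$ at some time, where $c_1\le1$. Then $r$ is bounded by a constant on $[0,t]$, by \eqref{eq:V}. If $c_1$ is small enough, \eqref{eq:r} and \eqref{eq:iss} show that the norm is halved a fixed time later. This $c_1$ does not depend on $\theta_1,\delta,\eta,\ell_1,p$. So we may assume that $r\ge c_1$.

Apply \eqref{eq:V} on $[0,t+\tau_0]$. After a bounded time it gives $\|\Phi^{\tau_0}(y(t))\|\ge2r(t)$. Since $\frac d{dt}e^q=\|\Phi^{\tau_0}(y)\|-r$, from then on
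\begin{equation}\label{eq:q}
c_2\le\dot q\le1/c_2,\qquad r(t)\ge e^{-2C_0}r(s)\quad\text{for }s\le t .
\end{equation}
Here $c_2>0$ depends only on the system \eqref{eq:module}. We put $\theta_1=e^{-2C_0}\theta/2$.

\textbf{Starting the oscillators.} Wait until $q$ has increased by at least $p$ in the growth phase and has reached a multiple of $p$. By \eqref{eq:q} this takes a bounded time. We count $q$ from this multiple, and we follow an oscillator that has not yet started.

By \eqref{eq:V}, \eqref{eq:iss} and $r\ge c_1$, we have $\|V\|\le Cr$ at all times considered. The equation for $V$ has no input while $\delta-p\le q\le0$. So at $q=0$ the quotient $\|V\|/r$ is as small as we wish, provided that $p$ is large.

Let $\Xi_0$ be the value at $q=0$ of the factor $\Xi$ in the equation for $V$. The passage from $q=0$ to $q=\delta$ takes a time comparable to $\delta$. During this time the factor $\Xi$, the phase $e^{i\omega t}$ and $\log r$ change by $O(\delta)$. Hence at $q=\delta$
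\[
V=\alpha\, r\,\big(\Xi_0+O(\delta)\big),
\]
where $\alpha>0$ is comparable to $\eta\delta$. Until $q=\ell_1$, the vector $V$ then rotates and decays at the rate $\eps$. Between $q=0$ and $q=\ell_1$, the vector $Z$ is only multiplied by scalars.

Let $V_*$ and $Z_*$ be the values at $q=\ell_1$, and consider the passage from $q=\ell_1$ to $q=\ell_1+\delta$. There $[V]_r=V$, by \eqref{eq:q} and because $\eta$ is small. If $\|Z\|\ge\theta r$ at some moment of this passage, then $\|Z\|\ge\theta r/2$ at its end. Otherwise both cut-off functions $\chi$ equal $1$, and at its end
\begin{equation}\label{eq:write}
Z=\zeta Z_*+\alpha'\big(V_*+O(\delta)\|V_*\|\big).
\end{equation}
Here $\zeta=1+O(\delta)$ is a complex number, and $\alpha'>0$ is comparable to $\eta\delta$. We claim that the two terms cannot cancel. There are two cases.

If $\|Z\|\ge\theta_1r$ at $q=0$, then $|\langle Z_*,\Xi_0\rangle|\le(1-\gamma)\|Z_*\|$ by Lemma \ref{lem:fresh}. So $\Xi_0$ is at distance at least $\gamma$ from the line $\CC Z_*$. For small $\delta$, \eqref{eq:write} gives $\|Z\|\ge\gamma\alpha'\|V_*\|/2$.

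If $\|Z\|<\theta_1r$ at $q=0$, then by \eqref{eq:q} the norm of $Z$ stays below $\theta r$ and decays at the rate $2\eps$ until $q=\ell_1$. Hence $\|Z_*\|\le C(\eta\delta)^{-1}e^{-\eps c_2\ell_1}\|V_*\|$. For large $\ell_1$, \eqref{eq:write} gives $\|Z\|\ge\alpha'\|V_*\|/2$.

In all cases $\|Z\|\ge c_3r$ at $q=\ell_1+2$, where $c_3>0$ does not depend on $p$. From then until $q=p-1$, the norm of $Z$ grows at the rate $3\eps$ as long as $\|Z\|\le r$. By \eqref{eq:ratio} and \eqref{eq:q}, the oscillator starts during this time if $p$ is large enough. This applies to both oscillators, and the proof is complete.
\end{proof}

Now we can prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (i) implies (ii). Proposition \ref{prop:obstr}, applied to $f=Bk$, shows that (ii) implies (iii).

Assume (iii), and let first $B=\id$. If $s(A)\le0$, take $f(y)=-\eps y$. If $s(A)>0$, take $A'$ from Lemma \ref{lem:normal}. By part (b) of that lemma and Proposition \ref{prop:stab}, some map of gain at most $\eps$ stabilizes $A'$. Adding $A'-A$ to it, we obtain $f$ of gain at most $3\eps$ such that
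\begin{equation}\label{eq:z}
\dot z=Az+f(z)
\end{equation}
is globally exponentially stable.

For general $B$ we use a weighted Gramian, as in \cite{Sl}. The ranges of the operators $u\mapsto\int_0^ne^{-tA}Bu(t)\,dt$, $n\ge1$, cover $\ell^2$. By Baire's theorem one of these operators is onto. So for $\alpha=\|A\|+2$ the operator
\[
W=\int_0^\infty e^{-2\alpha t}e^{-tA}BB^*e^{-tA^*}dt
\]
is positive and invertible. It satisfies $AW+WA^*=BB^*-2\alpha W$. Put $F=-B^*W^{-1}$ and $A_F=A+BF$. Then $A_FW+WA_F^*\le-2\alpha W$, and hence $\|e^{tA_F}\|\le Ce^{-\alpha t}$ for $t\ge0$.

Let $\Phi^t$ now be the flow of \eqref{eq:z}, with $3\eps\le1$, and put
\[
\Pi(z)=-\int_0^\infty e^{tA_F}f\big(\Phi^{-t}(z)\big)\,dt .
\]
Since $\Lip\Phi^{-t}\le e^{(\alpha-1)t}$, the map $\Pi$ has gain at most $3C\eps$, where $C$ depends only on $A$ and $B$. For small $\eps$, the map $\id+\Pi$ is therefore a bi-Lipschitz homeomorphism of $\ell^2$. Along the solutions of \eqref{eq:z} we have $\frac d{dt}\Pi(z)=A_F\Pi(z)-f(z)$. So $y=z+\Pi(z)$ satisfies $\dot y=Ay+BF\Pi(z)$. The feedback $k=F\,\Pi\circ(\id+\Pi)^{-1}$ has gain $O(\eps)$, and its closed loop system is conjugate to \eqref{eq:z} by $\id+\Pi$. This proves (i).
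\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jordan}]
Both operators have the disc $|z-\lambda|\le1$ as their spectrum. So (G) holds if and only if $\lambda\le1$. For $\lambda\le-1$ the linear feedback $-\eps y$ stabilizes. For $|\lambda|<1$ the operator $\lambda\id+E$ is onto and has a non-zero kernel, so (I) fails. The operator $\id+E$ is not onto, and neither is $\lambda\id+E^*$ for $|\lambda|\le1$. So (I) holds for these operators. Finally, if $\lambda>-1$, then $\ind(A-z)=\pm1$ at some point with $\re z>0$. This point remains in the spectrum after every small linear perturbation.
\end{proof}

\section{Discussion of the results and further questions}\label{sec:disc}
We have characterized low gain stabilizability for null-controllable pairs of bounded operators. For a matrix, (I) holds automatically and (G) means that $s(A)\le0$, so the test takes its classical form.

Condition (I) depends on arithmetic relations between distant parts of the spectrum. For instance, consider the following complex operators, regarded as real ones:
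\[
A_1=5i+E,\qquad A_2=A_1\oplus(10i+2E^*),\qquad A_3=A_1\oplus(11i+2E^*).
\]
All three are invertible and satisfy (G). For $\sigma>0$, the block $A_1$ contributes $1$ to $\ind(A_j-i\sigma)$ when $\sigma\in(4,6)$. The added block contributes $-1$ when $\sigma\in(8,12)$ or $\sigma\in(9,13)$, respectively. The choice $\omega=4.4$ shows that $A_1$ and $A_3$ violate \eqref{eq:index}. The operator $A_2$ satisfies it, because $k\omega\in(4,6)$ implies $2k\omega\in(8,12)$. Thus, for $B=\id$, adding a more unstable block can make a system low gain stabilizable, and changing the frequency of this block can destroy the property again.

Several questions remain open. By Remark \ref{rem:C1}, (G) and (I) are necessary for $A$ to be the linear part of an asymptotically stable equilibrium of a $C^1$ vector field. We do not know whether they are sufficient. This would require joining our feedbacks for different values of $\eps$ at smaller and smaller scales. It would also be interesting to replace null-controllability by exponential stabilizability of $(A,B)$. Our reduction to $B=\id$ needs a linear feedback with a large decay rate, and so it does not cover this case. Finally, the proof uses the boundedness of $A$ and the geometry of Hilbert space. It gives no answer for unbounded generators or in $\ell^p$ with $p\ne2$, and it gives no useful bound on the overshoot of the closed loop system.

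\begin{thebibliography}{99}

\bibitem{AFHV} C. Apostol, L.A. Fialkow, D.A. Herrero, D. Voiculescu, Approximation of Hilbert Space Operators, Vol. II, Research Notes in Mathematics 102, Pitman, Boston, (1984).

\bibitem{AM} C. Apostol, B.B. Morrel, On uniform approximation of operators by simple models, Indiana Univ. Math. J. 26, 427--442, (1977).

\bibitem{AIMR} A. Azamov, G. Ibragimov, K. Mamayusupov, M. Ruziboev, On the stability and null-controllability of an infinite system of linear differential equations, arXiv:2111.13045, (2021).

\bibitem{Con} J.B. Conway, A Course in Functional Analysis, 2nd edition, Springer, New York, (1990).

\bibitem{DK} Ju.L. Daleckii, M.G. Krein, Stability of Solutions of Differential Equations in Banach Space, Translations of Mathematical Monographs 43, American Mathematical Society, Providence, RI, (1974).

\bibitem{FHR} E.R. Fadell, S.Y. Husseini, P.H. Rabinowitz, Borsuk--Ulam theorems for arbitrary $S^1$ actions and applications, Trans. Amer. Math. Soc. 274, 345--360, (1982).

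\bibitem{GTZ} T. Gallay, B. Texier, K. Zumbrun, On nonlinear stabilization of linearly unstable maps, J. Nonlinear Sci. 27, 1641--1666, (2017).

\bibitem{KR} V.I. Korobov, R. Rabah, Exact controllability in Banach space, Differential Equations 15, 1531--1537, (1979).

\bibitem{LS} P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93, 633--639, (1985).

\bibitem{Lin} Z. Lin, Low Gain Feedback, Lecture Notes in Control and Information Sciences 240, Springer, London, (1999).

\bibitem{PZ} E. Priola, J. Zabczyk, Null controllability with vanishing energy, SIAM J. Control Optim. 42, 1013--1032, (2003).

\bibitem{RS1} H.M. Rodrigues, J. Sol\`a-Morales, An example on Lyapunov stability and linearization, arXiv:1902.02111, (2019).

\bibitem{RS2} H.M. Rodrigues, J. Sol\`a-Morales, A new example on Lyapunov stability, arXiv:2011.02936, (2020).

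\bibitem{Sl} M. Slemrod, A note on complete controllability and stabilizability for linear control systems in Hilbert space, SIAM J. Control 12, 500--508, (1974).

\bibitem{Sm} S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87, 861--866, (1965).

\end{thebibliography}
\end{document}
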